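\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Multi-Scale Cache Sampling: Near-Optimal Convergence of Mixed CPU-GPU Training on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph neural networks (GNNs) on large graphs are often trained from a GPU cache that holds a small set of nodes and is reloaded from time to time. For this scheme, Dong et al.\ state a bound of order $\sqrt{\mathrm{MSE}/t}$ on the squared gradient norm after $t$ steps. Variance-reduced methods reach order $1/t$, but their analyses do not tell how the best rate depends on the graph and on the cache. We determine this dependence. Let $\sigma(r)^2$ be the least worst-case mean-square error with which $r$ caches can estimate a weighted average over the edges, and let $\Gamma=\max_r r\sigma(r)$. For every graph, every cache size and every sufficiently large number $R$ of cache loads, the optimal squared gradient norm is $\Gamma/R$, up to a squared logarithm of the graph size. The upper bound needs only Lipschitz functions and gradients. The lower bound holds for all randomized algorithms, however many steps they take on each cache. Both extend to any fixed depth. On a $d$-regular graph with $N$ nodes and cached fraction $\tC$, the leading cost of reaching gradient norm $\epsilon$ is $O(\sqrt N(1+\sqrt d/(1+\tC d))\epsilon^{-2})$ node transfers, against $O(Nd\,\epsilon^{-2})$ for the latest compositional methods. On random graphs this bound is optimal up to a logarithm.
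\end{abstract}
\maketitle

\section{Introduction}
A GNN computes the representation of a node from the features of nearby nodes. When these features do not fit on the GPU, they must be copied there piece by piece, and the copying can take longer than the training computation itself.

Neighbor sampling~\cite{sage,ladies} limits how many nodes a step needs, and LazyGCN~\cite{lazy} reuses sampled nodes for several steps. Global Neighbor Sampling (GNS), due to Dong et al.~\cite{gns}, keeps a periodically resampled cache on the GPU and draws neighbors from it. Their main theorem bounds the convergence rate through the cached fraction and the average degree, and is meant to show that a cache of suitable size loses little against node-wise sampling. Faster rates are available from variance reduction~\cite{cong,msvr}, but they count iterations or single-sample evaluations. A cache behaves differently from a batch of samples. Its $M$ nodes may expose up to $M^2$ messages, which messages can be exposed together depends on the graph, and they can be evaluated again without further copying.

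We find the optimal rate as a function of the number of cache loads, separately for each graph and each cache size. It is attained by a method that we call \emph{Multi-scale Cache Sampling} (MCS). Table~\ref{tab:compare} compares the resulting bound with earlier ones on regular graphs. Our contributions are the following.
\begin{enumerate}
\item We define a parameter $\Gamma$ of the graph and the cache size. Under the assumption used for GNS, MCS converges at rate $\widetilde O(\Gamma/R)$, plus a term of order $R^{-4/3}$.
\item We prove a lower bound $\Omega(\Gamma/R)$ on every graph. It allows adaptive caches, biased estimators and any amount of cache reuse. Both bounds extend to deep networks.
\item We evaluate $\Gamma$ on concrete graphs. On random graphs of degree $d$, caching starts to save transfers near $\tC=1/d$ and reaches its full benefit, a factor of about $\sqrt d$, at $\tC=1/\sqrt d$.
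\end{enumerate}

\begin{table}[t]
\caption{Node transfers needed for gradient norm $\epsilon$ on a $d$-regular graph: leading term as $\epsilon\to0$, with unit constants. For GNS only the dependence on $\epsilon$ is shown.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Method & Outer loss & Bound\\
\midrule
GNS, as stated in~\cite{gns} & smooth & $\epsilon^{-4}$\\
MSVR~\cite{msvr} & smooth & $Nd\,\epsilon^{-2}$\\
MSVR~\cite{msvr} & quadratic & $\sqrt N d\,\epsilon^{-2}$\\
SPIDER~\cite{spider} & affine & $\sqrt{Nd}\,\epsilon^{-2}$\\
MCS & smooth & $\sqrt N\big(1+\frac{\sqrt d}{1+\tC d}\big)\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
We first recall the training objective and the guarantees known for it, and then fix the cost model.

\subsection{Existing GNN Training Guarantees}
\textbf{Full-batch objective.}
The graph is simple and undirected, with $N$ nodes, none of them isolated. The edge set $\cE$ contains both orientations of each edge. Put $P_{jk}=1/\deg(j)$ for $(j,k)\in\cE$ and $P_{jk}=0$ otherwise. The two-layer objective of~\cite{gns} is
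\begin{equation}\label{eq:J}
J(\theta)=\frac1N\sum_i f_i(u_i(\theta)),\quad
u_i(\theta)=\sum_{j,k}P_{ij}P_{jk}\,g_{jk}(\theta).
\end{equation}
The vector-valued message $g_{jk}$ depends on the data of both $j$ and $k$. Its total weight in the objective is
\begin{equation}\label{eq:w}
w_{jk}=\frac1N\sum_iP_{ij}P_{jk}.
\end{equation}
These weights are positive on $\cE$ and sum to one.

\noindent\textbf{Global Neighbor Sampling.}
Dong et al.~\cite{gns} analyze stochastic gradient descent with $j$ and $k$ restricted to the cache. Their Theorem~1 states that
\begin{equation}\label{eq:gns}
\E\|\nabla J(\hat\theta)\|^2=O\big(\sqrt{\mathrm{MSE}/t}\big).
\end{equation}
Up to logarithms, $\mathrm{MSE}$ is the inverse batch size plus $1/(\tC C_dN_1N_2)$, where $C_d$ is the average degree and $N_1,N_2$ are the fan-outs. We do not rely on this bound. Sampling inside a nonlinear $f_i$ biases the gradient, and the analysis of Cong et al.~\cite{cong} has a residual term for this reason.

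\noindent\textbf{Variance reduction.}
Historical embeddings control this bias~\cite{vrgcn,lmc}, and Cong et al.~\cite{cong} obtain an $O(1/t)$ rate by also reusing historical gradients. For $m$ outer functions with $n$ inner terms each, the MSVR method of Jiang et al.~\cite{msvr} needs $O(m\sqrt n\,\epsilon^{-2})$ evaluations, or $O(\sqrt{mn}\,\epsilon^{-2})$ if the outer gradients are linear. On a $d$-regular graph, \eqref{eq:J} has $m=N$ and $n=d^2$. Debiasing methods~\cite{mlmc,debias,mcco} give bounds independent of the graph size, with a higher power of $1/\epsilon$ and under additional moment or smoothness assumptions.

\noindent\textbf{Lower bounds.}
For a plain sum of $n$ terms accessed one at a time, the optimal cost is of order $n+\sqrt n\,\epsilon^{-2}$. The upper bound is due to Fang et al.~\cite{spider}. Peng et al.~\cite{dense} recently proved the lower bound for individually smooth terms. This corresponds to a two-node cache on a regular graph with affine $f_i$. For larger buffers, Mohoney et al.~\cite{marius} study the number of swaps in one pass over the edges. We know of no earlier matching bounds for convergence on a given graph with a given cache.

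\subsection{Mixed CPU-GPU Training}\label{sec:model}
Fix a cache size $2\le M<N$ and put $\tC=M/N$. A \emph{load} replaces the cache by any set of at most $M$ nodes, so it transfers at most $M$ nodes. A \emph{query} names a point $\theta$ and an edge $e$ with both ends in the cache, and returns $g_e(\theta)$ and its Jacobian. This is the access used in the analysis of GNS. The graph and the losses $f_i$ are known. Arithmetic and the storage of computed results are not charged.

An \emph{$R$-load algorithm} is any randomized adaptive procedure that always stops within $R$ loads and $Q$ queries. The number $Q$ may be arbitrarily large, but it may not depend on the dimensions of $\theta$ and $g_e$. Without this last condition one could tabulate every message function in a single pass.

Counting whole loads loses little. An algorithm that replaces one node at a time and makes $X$ transfers can be simulated with $\lceil X/M\rceil$ loads of a cache of size $2M$.

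\section{Multi-Scale Cache Sampling (MCS)}
MCS first removes the nesting in \eqref{eq:J} by a local surrogate. It then tracks the gradient of the surrogate with a hierarchy of samplers, from a full pass down to a small part of one cache. Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\caption{Notation.}\label{tab:notation}
\small
\begin{tabular}{l|l}
\toprule
$M$, $\tC$, $R$ & cache size, cached fraction, number of loads\\
$w_e$ & weight of edge $e$, see \eqref{eq:w}\\
$K$ & number of loads in a full pass\\
$\sigma(r)$ & least sampling error with $r$ loads\\
$\Gamma$, $\bG$ & rate parameters, see \eqref{eq:Gamma}\\
$H$, $B$ & pinned nodes, number of buffered edges\\
$\tau$ & weight of the edges not inside $H$\\
$\beta$, $\gamma$ & $L_fL_g'$ and $L_f'L_gL_g'$, see Assumption~\ref{ass}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of MCS}
A full pass over the edges at an anchor point $y$ gives
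\[
\tilde u_i(\theta)=u_i(y)+\nabla u_i(y)(\theta-y),\qquad
\lambda_i=\nabla f_i(u_i(y)).
\]
Near $y$ we replace $J$ by $\widetilde J=F_0+\Phi$, where
\begin{align*}
F_0(\theta)&=\frac1N\sum_i\big[f_i(\tilde u_i(\theta))-\ip{\lambda_i}{\tilde u_i(\theta)}\big],\\
\Phi(\theta)&=\frac1N\sum_i\ip{\lambda_i}{u_i(\theta)}=\sum_{e\in\cE}w_e\varphi_e(\theta),\\
\varphi_{jk}(\theta)&=\Big\langle\frac{\sum_iP_{ij}\lambda_i}{\sum_iP_{ij}},\,g_{jk}(\theta)\Big\rangle .
\end{align*}
The function $F_0$ needs no further query, and $\Phi$ is a plain sum over edges.

Each level $l=0,\dots,m$ stores a point $y_l$ and an estimate $v_l$ of $\nabla\Phi(y_l)$. Level $0$ is the full pass, and each later level updates the one before it with a cheaper sampler. Algorithm~\ref{alg} gives the procedure. The nested reference points follow Zhou et al.~\cite{snvrg}, and the normalized steps follow~\cite{spider}. Linearizing the inner map is the Gauss--Newton idea, which Zhang and Xiao~\cite{proxlin} combined with variance reduction.

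\begin{algorithm}[t]
\caption{Training with MCS}\label{alg}
$\theta_0\leftarrow0$\;
\For{$t=0,\dots,T-1$}{
\eIf{$p_0$ divides $t$}{
make a full pass and rebuild $F_0,\Phi$ at $y=\theta_t$\;
$(y_l,v_l)\leftarrow(\theta_t,\nabla\Phi(\theta_t))$ for $l=0,\dots,m$\;
}{
\For{$l=1,\dots,m$ such that $p_l$ divides $t$}{
draw a fresh $\hat w$ from the sampler of level $l$\;
$v_l\leftarrow v_{l-1}+\sum_e\hat w_e[\nabla\varphi_e(\theta_t)-\nabla\varphi_e(y_{l-1})]$\;
$y_l\leftarrow\theta_t$\;
}}
$G_t\leftarrow\nabla F_0(\theta_t)+v_m$\;
$\theta_{t+1}\leftarrow\theta_t-\eta G_t/\|G_t\|$ (no move if $G_t=0$)\;
}
return $\hat\theta=\theta_t$ for a uniform $t$ among those with $\|G_t\|\le\frac2T\sum_{t'}\|G_{t'}\|$\;
\end{algorithm}

\subsection{Sample Caches}
An edge set is \emph{$r$-coverable} if there are $r$ caches such that each of its edges has both ends in one of them. Let $K\ge2$ be the least $r$ for which $\cE$ is $r$-coverable.

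A \emph{sampler} is a random vector $\hat w\in\mathbb R^{\cE}$ with finitely many values. It need not be unbiased. Its \emph{error} is
\[
\sup_{\|x_e\|\le1}\Big(\E\Big\|\sum_e(\hat w_e-w_e)x_e\Big\|^2\Big)^{1/2},
\]
where the $x_e$ are fixed vectors in any Euclidean space. An \emph{$r$-sampler} is one whose support is always $r$-coverable. Let $\sigma(r)$ be the infimum of the errors of $r$-samplers. Then $\sigma$ is nonincreasing, at most $1$, and zero for $r\ge K$. Taking orthonormal $x_e$ shows that it is positive for $r<K$. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\max_{r\ge1}r\sigma(r),\qquad
\bG=\Big(\sum_{r=1,2,4,\dots}\sqrt{r\sigma(r)}\Big)^2 .
\end{equation}
Both depend only on the graph and on $M$, and
\[
\Gamma/2\le\bG\le\lceil\log_2K\rceil^2\,\Gamma .
\]

Every level $l\ge1$ has an error bound $\delta_l$ and a cost $c_l$, and we put $c_0=K$. The first levels are \emph{coarse}. There is one for each power of two $r<K$, in decreasing order. It uses an $r$-sampler of error at most $\delta_l=2\sigma(r)$ and has $c_l=r$.

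\subsection{Sample Edges with the Cache}
Between coarse updates the GPU holds a \emph{resident cache}. It consists of a pinned node set $H$ and the ends of $B=\lfloor(M-|H|)/2\rfloor$ buffered edges. Let $\tau>0$ be the total weight of the edges not inside $H$. The buffered edges are drawn independently from these edges, with probabilities $w_e/\tau$. Each draw is used once, and an exhausted buffer is refilled with one load.

Give node $j$ the mass $\mu_j=\frac12\sum_k(w_{jk}+w_{kj})$. We pin the $h$ nodes of largest mass, where $h\in\{0,\dots,M\}$ minimizes $\tau^2/(B+1)$. Pinning heavily used nodes is a familiar device~\cite{pagraph}.

The coarse levels are followed by one \emph{fine} level for each power of two $b\le B$, in decreasing order. Its sampler keeps the exact weights inside $H$ and adds weight $\tau/b$ to each of the next $b$ buffered edges. It is unbiased, has error at most $\delta_l=\tau/\sqrt b$, and has $c_l=b/B$. The last level $m$ keeps only the edges inside $H$, so $\delta_m=\tau$ and $c_m=0$.

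\subsection{Refresh Periods}
Given a target $\epsilon>0$, let $L_J=\beta+L_f'L_g^2$ and
\[
T=\Big\lceil\frac{L_J\Delta}{\epsilon^2}\Big\rceil,\qquad
\eta=\frac{\Delta}{\epsilon T},\qquad
Z=\sum_{l<m}\sqrt{c_l\delta_{l+1}} .
\]
For $l<m$ put $\rho_l=\frac{\epsilon}{\beta Z}\sqrt{c_l/\delta_{l+1}}$, and then replace $\rho_0$ by $\min\{\rho_0,\sqrt{\epsilon/\gamma}\}$. The periods are $p_l=\lceil\rho_l/\eta\rceil$ for $l<m$, and $p_m=1$.

\subsection{Theoretical Analysis}
We use the assumption of~\cite{gns} and make the initial gap explicit. Jacobians carry the operator norm.

\begin{assumption}\label{ass}
The maps $f_i$, $g_e$, $\nabla f_i$, $\nabla g_e$ have Lipschitz constants $L_f$, $L_g$, $L_f'$, $L_g'$, and $J(0)-\inf J\le\Delta$. Here $L_f'\ge0$ and the other constants are positive.
\end{assumption}

Let $\Err(R)$ be the infimum, over $R$-load algorithms, of the worst value of $\E\|\nabla J(\hat\theta)\|^2$ over all instances of any dimension that satisfy Assumption~\ref{ass} on the given graph.

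\begin{theorem}\label{thm:main}
For every graph and every cache size $2\le M<N$, the following bounds hold with absolute constants.
\begin{enumerate}
\item[(a)] If $R\ge6K$, then Algorithm~\ref{alg} with a suitable $\epsilon$ uses at most $R$ loads and achieves
\[
\E\|\nabla J(\hat\theta)\|^2=
O\bigg(\frac{\beta\Delta\bG}{R}+\Big(\frac{\sqrt\gamma\,\Delta K}{R}\Big)^{4/3}\bigg).
\]
\item[(b)] If $L_g'\Delta\le L_fL_g^2$ and $R\ge K^2/\Gamma$, then
\[
\Err(R)=\Omega\Big(\frac{\beta\Delta\Gamma}{R}\Big).
\]
\end{enumerate}
If the conditions of both parts hold and $R\ge\gamma^2\Delta K^4/(\beta\Gamma)^3$, then $\Err(R)$ equals $\beta\Delta\Gamma/R$ up to a factor $O(\log^2K)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The curvature $L_f'$ of the loss, which causes the sampling bias, does not appear in the leading term. The requirement that $R$ be of order at least $K$ cannot be dropped in general.

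\begin{proposition}\label{prop:pass}
On the complete graph, with all constants in Assumption~\ref{ass} equal to one, $\Err(R)\ge1/36$ for $R\le\tC^{-2}/2$.
\end{proposition}
\begin{proof}
Take $f_i=\frac12\sin$ and $g_e(\theta)=\theta\in\mathbb R$. Add $(N-1)^2\vartheta$ to the message of one uniformly random edge, with $\vartheta$ uniform on $[0,2\pi]$. Then
\[
J'(\theta)=\tfrac1{2N}\cos\theta+\tfrac{N-1}{2N}\cos(\theta+\vartheta).
\]
On the unmodified instance the caches contain at most half of the edges. With probability at least $1/2$, the modified edge is therefore never seen and the output is independent of $\vartheta$. Since $N\ge3$, the mean of $J'(\theta)^2$ over $\vartheta$ is at least $1/18$ for every $\theta$.
\end{proof}

Here $K=O(\tC^{-2})$ by Theorem~\ref{thm:explicit} below. The proposition also shows that a bound such as \eqref{eq:gns}, which on this graph does not grow with $N$ for fixed $M$, needs hypotheses beyond Assumption~\ref{ass}.

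\noindent\textbf{Deep networks.}
Let $h_j^0=0$ and, for $\ell=1,\dots,L$,
\[
h_j^\ell=\sum_kP_{jk}\,g_{jk}^\ell(h_k^{\ell-1},\theta),\qquad
J=\frac1N\sum_if_i(h_i^L).
\]
Activations are part of the maps $g^\ell_{jk}$, which can be queried at any argument while $j$ and $k$ are cached. Let $\pi^L$ be uniform on the nodes and $\pi^{\ell-1}=\pi^\ell P$. Define $\Gamma$ and $\bG$ from the weights $w_{jk}=\frac1L\sum_{\ell=1}^L\pi_j^\ell P_{jk}$.

\begin{theorem}\label{thm:deep}
Consider all such networks in which $f_i$, $g_{jk}^\ell$ and their derivatives are $\Lambda$-Lipschitz, where $\Lambda\ge2$, and $J(0)-\inf J\le\Delta$. For $R\ge6LK$,
\[
\Err(R)=O\big(\Delta\bG/R+(\Delta K/R)^{4/3}\big).
\]
If $\Delta\le1$ and $R\ge K^2/\Gamma$, then $\Err(R)=\Omega(\Delta\Gamma/R)$. The constants depend only on $L$ and $\Lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deep}.
\end{proof}

\subsection{Summary and Discussion}
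The bound \eqref{eq:gns} uses the mean-square error at one sampling budget. Theorem~\ref{thm:main} shows that the optimal rate is set by the budget $r$ that maximizes $r\sigma(r)$. Informally, $r$ loads can follow the gradient to accuracy $\epsilon$ over a distance $\epsilon/(\beta\sigma(r))$, and training may have to travel a distance $\Delta/\epsilon$.

The result has limits. It concerns MCS, not the unmodified GNS iteration. It counts loads only: MCS stores a Jacobian for each node, and we make no claim about running time or host memory. The bounds match only for large $R$, and we do not know whether the $R^{-4/3}$ term is tight. At moderate accuracy, the size-independent methods~\cite{mlmc,debias,mcco} can be better when their assumptions hold. Finally, we have no efficient way to find optimal samplers on an arbitrary graph. MCS can be run with any samplers of known error, and those of the next section are explicit.

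\section{Rates on Concrete Graphs}
We now bound the rate parameters by familiar quantities.

\begin{theorem}\label{thm:explicit}
\begin{enumerate}
\item[(a)] On every graph, $K=O(\min\{|\cE|/M,\tC^{-2}\})$ and
\[
\bG=O\Big(\min\Big\{\sqrt{K/M},\ \sqrt N/M+\|w\|_2/\tC^{2}\Big\}\Big).
\]
\item[(b)] Let $w$ be given by \eqref{eq:w}, let all degrees lie in $[d/2,2d]$, and let $M\le N/2$. Let $A\ge1$ be such that no cache contains more than $AM(1+\tC d)$ edges. Then
\begin{align*}
M\bG&=O\Big(\sqrt N\Big(1+\frac{\sqrt d}{1+\tC d}\Big)\Big),\\
M\Gamma&=\Omega\Big(\sqrt N\Big(1+\frac{\sqrt d}{A(1+\tC d)}\Big)\Big).
\end{align*}
The upper bound holds for all $M<N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

Table~\ref{tab:examples} collects three consequences. The complete graph has $A=1$. A disjoint union of cliques on $d+1\le M$ nodes has $K=O(N/M)$. For the random graph, take edge probability $d/N$ with $d\ge c\log N$ and $c$ a large constant. By the Chernoff bound and a union bound, with high probability all degrees lie in $[d/2,2d]$ and every cache contains $O(M(\log N+\tC d))$ edges. Thus $A=O(\log N)$, and $A=O(1)$ once $\tC d\ge\log N$.

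\begin{table}[t]
\caption{Order of both $M\Gamma$ and $M\bG$ for $M\le N/2$. This is the coefficient of $\beta\Delta\epsilon^{-2}$ in the optimal value of $MR$.}
\label{tab:examples}
\small
\begin{tabular}{ll}
\toprule
Graph & Coefficient\\
\midrule
Complete & $\Theta(\sqrt N+N/M)$\\
Disjoint cliques, $d<M$ & $\Theta(\sqrt N)$\\
Random, $\tC\le1/d$ & $\widetilde\Theta(\sqrt{Nd})$\\
Random, $1/d\le\tC\le1/\sqrt d$ & $\widetilde\Theta(\sqrt{N/d}\,/\tC)$\\
Random, $\tC\ge1/\sqrt d$ & $\Theta(\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

In the rows marked $\Theta$, the asymptotic rate is determined up to an absolute constant. For $d<M\le N/d$, the cliques and the random graph have essentially the same size, degree and cached fraction, but their rates differ by a factor of about $\sqrt d$. No formula in these three quantities can therefore be tight on all graphs.

\section{Conclusions}
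The asymptotic convergence rate of cache-based GNN training is determined, up to logarithms, by the single quantity $\max_r r\sigma(r)$. This holds on every graph, for every cache size and at every fixed depth. A large enough cache needs fewer transfers than any method that evaluates messages one at a time, by a factor that can be polynomial in the degree. It remains open to find the optimal rate at moderate accuracy and to attain $\Gamma/R$ without stored Jacobians.

\begin{thebibliography}{99}
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199.
\bibitem{ball} K. Ball. 1997. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. \emph{Math. Program.} 184.
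\bibitem{vrgcn} J. Chen, J. Zhu, and L. Song. 2018. Stochastic training of graph convolutional networks with variance reduction. In \emph{ICML}.
\bibitem{cong} W. Cong, M. Ramezani, and M. Mahdavi. 2021. On the importance of sampling in training GCNs: Tighter analysis and variance reduction. arXiv:2103.02696.
\bibitem{gns} J. Dong, D. Zheng, L. F. Yang, and G. Karypis. 2021. Global neighbor sampling for mixed CPU-GPU training on giant graphs. In \emph{KDD}.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}.
\bibitem{sage} W. Hamilton, Z. Ying, and J. Leskovec. 2017. Inductive representation learning on large graphs. In \emph{NeurIPS}.
\bibitem{debias} L. He and S. P. Kasiviswanathan. 2023. Debiasing conditional stochastic optimization. arXiv:2304.10613.
\bibitem{mlmc} Y. Hu, X. Chen, and N. He. 2021. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}.
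\bibitem{msvr} W. Jiang, S. Yang, Y. Wang, L. Zhang, and Z. Li. 2026. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723.
\bibitem{pagraph} Z. Lin, C. Li, Y. Miao, Y. Liu, and Y. Xu. 2020. PaGraph: Scaling GNN training on large graphs via computation-aware caching. In \emph{SoCC}.
\bibitem{marius} J. Mohoney, R. Waleffe, H. Xu, T. Rekatsinas, and S. Venkataraman. 2021. Marius: Learning massive graph embeddings on a single machine. In \emph{OSDI}.
\bibitem{dense} Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
\bibitem{lazy} M. Ramezani, W. Cong, M. Mahdavi, A. Sivasubramaniam, and M. Kandemir. 2020. GCN meets GPU: Decoupling ``when to sample'' from ``how to sample''. In \emph{NeurIPS}.
\bibitem{mcco} B. \c{S}en, Y. Hu, and D. Kuhn. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.
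\bibitem{lmc} Z. Shi, X. Liang, and J. Wang. 2023. LMC: Fast training of GNNs via subgraph sampling with provable convergence. In \emph{ICLR}.
\bibitem{sion} M. Sion. 1958. On general minimax theorems. \emph{Pacific J. Math.} 8.
\bibitem{vogel} R. Vogel, A. Bellet, S. Cl\'emen\c{c}on, O. Jelassi, and G. Papa. 2019. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.
\bibitem{rns} C. Wang, A. Vialle, R. Vaysse, and T. Bonald. 2026. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480.
\bibitem{woodworth} B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{NeurIPS}.
\bibitem{proxlin} J. Zhang and L. Xiao. 2020. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.
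\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu. 2018. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}.
\bibitem{ladies} D. Zou, Z. Hu, Y. Wang, S. Jiang, Y. Sun, and Q. Gu. 2019. Layer-dependent importance sampling for training deep and large graph convolutional networks. In \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Lemmas~\ref{lem:sur}--\ref{lem:pin} give the upper bound, and Lemmas~\ref{lem:hide} and~\ref{lem:chain} give the lower bound. Except in Lemma~\ref{lem:sur}, we use only that $w$ is a positive probability vector on $\cE$.

\begin{lemma}\label{lem:sur}
Each $\nabla\varphi_e$ is $\beta$-Lipschitz, and
\[
\|\nabla J(\theta)-\nabla\widetilde J(\theta)\|\le2\gamma\|\theta-y\|^2 .
\]
\end{lemma}
\begin{proof}
The vector paired with $g_e$ in $\varphi_e$ is an average of the $\lambda_i$, so its norm is at most $L_f$. This proves the first claim. The difference of the gradients is the average over $i$ of
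\begin{multline*}
[\nabla u_i(\theta)-\nabla u_i(y)]^\top[\nabla f_i(u_i(\theta))-\lambda_i]\\
+\nabla u_i(y)^\top[\nabla f_i(u_i(\theta))-\nabla f_i(\tilde u_i(\theta))].
\end{multline*}
Each $u_i$ is an average of messages, so $u_i$ and $\nabla u_i$ have Lipschitz constants $L_g$ and $L_g'$. The first term thus has norm at most $\gamma\|\theta-y\|^2$. The second has at most half of this norm bound, because $\|u_i(\theta)-\tilde u_i(\theta)\|\le L_g'\|\theta-y\|^2/2$.
\end{proof}

\begin{lemma}\label{lem:groups}
If disjoint groups of nodes have total masses $\nu_1\ge\nu_2\ge\cdots$, then $\sigma(r)^2\ge\sum_{a>rM}\nu_a^2$.
\end{lemma}
\begin{proof}
Assign orthonormal vectors to the groups. Let $\xi_j$ be the vector of the group of $j$, or zero if $j$ is in no group, and put $x_{jk}=(\xi_j+\xi_k)/2$. Then $\sum_ew_ex_e$ has coordinates $\nu_a$. Since $r$ caches meet at most $rM$ groups, $\sum_e\hat w_ex_e$ has at most $rM$ nonzero coordinates.
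\end{proof}

\begin{lemma}\label{lem:pin}
We have $\tau^2\le512(B+1)\sigma(1)^2$ and $Z^2=O(\bG)$.
\end{lemma}
\begin{proof}
Order the nodes so that $\mu_1\ge\dots\ge\mu_N$. For $0\le h\le M$ put $t_h=\sum_{j>h}\mu_j$ and $a_h=t_h/(4(M-h+1))$. Pinning the first $h$ nodes gives $\tau\le2t_h$ and $M-h+1\le2(B+1)$. For the first claim it is therefore enough to find $h$ with
\begin{equation}\label{eq:th}
t_h^2\le64(M-h+1)\sigma(1)^2 .
\end{equation}
If $\mu_{M+1}>a_M$, Lemma~\ref{lem:groups} with singleton groups gives $\sigma(1)>t_M/4$, so $h=M$ works.

Otherwise let $h$ be the least index with $\mu_{h+1}\le a_h$. If $h\ge1$, then $\mu_h>a_{h-1}\ge a_h/2$. Pack the nodes after $h$ greedily into groups of mass in $[a_h,2a_h)$, leaving mass less than $a_h$ unused. This produces at least $2(M-h+1)$ groups. Together with the first $h$ singletons, there are more than $M+(M-h+1)$ groups of mass at least $a_h/2$. Lemma~\ref{lem:groups} gives $\sigma(1)^2\ge(M-h+1)a_h^2/4$, which is \eqref{eq:th}.

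We now bound $Z$. If level $l+1$ is coarse with budget $r$, then $c_l\le2r$. These terms sum to at most $2\bG^{1/2}$. The last coarse level has $c_l=1$ and $\delta_{l+1}\le\tau\sqrt{2/(B+1)}=O(\sigma(1))$. A fine level of size $b$ has
\[
c_l\delta_{l+1}\le\tau\sqrt{2b}/B=O\big(\sigma(1)\sqrt{b/B}\big).
\]
Summing the geometric series gives $Z\le2\bG^{1/2}+O(\sigma(1)^{1/2})$, and $\sigma(1)\le\bG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\emph{Gradient error.}
The refresh schedule is deterministic. Each draw of $\hat w$ is independent of the earlier iterates and estimates, because unused buffered edges have not affected them. When level $l$ is refreshed,
\[
\|\theta_t-y_{l-1}\|\le(p_{l-1}-1)\eta\le\rho_{l-1}.
\]
The sampler is thus applied to vectors of norm at most $\beta\rho_{l-1}$, and after the refresh
\[
\|v_l-\nabla\Phi(y_l)\|_{L^2}\le\|v_{l-1}-\nabla\Phi(y_{l-1})\|_{L^2}+\beta\delta_l\rho_{l-1}.
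\]
A full pass sets all errors to zero. By induction, the error of $v_m$ is always at most $\beta\sum_{l<m}\delta_{l+1}\rho_l\le\epsilon$. We have $y_m=\theta_t$ and $\gamma\|\theta_t-y_0\|^2\le\epsilon$. By Lemma~\ref{lem:sur}, the error $\xi_t=\|G_t-\nabla J(\theta_t)\|$ satisfies $\|\xi_t\|_{L^2}\le3\epsilon$.

\emph{Descent.}
The gradient of $J$ is $L_J$-Lipschitz and $L_J\eta\le\epsilon$, so
\[
J(\theta_{t+1})\le J(\theta_t)-\eta\|G_t\|+\eta\xi_t+\eta\epsilon/2 .
\]
Sum over $t$ and use $T\eta=\Delta/\epsilon$. The mean $\bar G=\frac1T\sum_t\|G_t\|$ is at most $\frac32\epsilon+\frac1T\sum_t\xi_t$, so $\|\bar G\|_{L^2}\le\frac92\epsilon$. At least $T/2$ indices have $\|G_t\|\le2\bar G$. Hence
\[
\|\nabla J(\hat\theta)\|_{L^2}\le2\|\bar G\|_{L^2}+\Big(\frac2T\sum_t\E\xi_t^2\Big)^{1/2}\le14\epsilon .
\]

\emph{Loads.}
After time zero, at most $T/p_l\le\Delta/(\epsilon\rho_l)$ steps are multiples of $p_l$. A full pass or a coarse refresh takes at most $c_l+1\le2c_l$ loads, including one to restore the resident cache. The fine levels take one load per $B$ edges used. The total is at most
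\[
2K+\frac{2\Delta}{\epsilon}\sum_{l<m}\frac{c_l}{\rho_l}
\le2K+\frac{2\beta\Delta Z^2}{\epsilon^2}+\frac{2\sqrt\gamma\,\Delta K}{\epsilon^{3/2}} .
\]
Choose $\epsilon^2=\max\{6\beta\Delta Z^2/R,\,(6\sqrt\gamma\,\Delta K/R)^{4/3}\}$. Each of the three terms is then at most $R/3$, and Lemma~\ref{lem:pin} gives the stated rate. The number of queries does not depend on the dimensions.
\end{proof}

For the lower bound, we turn the failure of all $r$-samplers into a single direction that is almost invisible from any $r$ caches.

\begin{lemma}\label{lem:hide}
Let $r<K$ and $s=\sigma(r)/16$. There are vectors $z_e$ of norm at most one and a unit vector $a$, all in $\mathbb R^{|\cE|}$, such that $\sum_ew_ez_e=sa$ and $\|\Pi_Sa\|\le1/16$ for every $r$-coverable $S$. Here $\Pi_S$ is the orthogonal projection onto $\mathrm{span}\{z_e:e\in S\}$.
\end{lemma}
\begin{proof}
The Gram matrices $X$ of families with $\|x_e\|\le1$ form a compact convex set. The matrices $Y=\E(\hat w-w)(\hat w-w)^\top$ of $r$-samplers form a convex set. For a bilinear function on two convex sets, one of them compact, the order of optimization may be exchanged~\cite{sion}. Therefore
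\[
\sigma(r)^2=\inf_Y\max_X\ip XY=\max_X\inf_Y\ip XY .
\]
Let $x_e\in\mathbb R^{|\cE|}$ realize a maximizing $X$, and put $\bar x=\sum_ew_ex_e$. Taking deterministic samplers shows that $\bar x$ has distance at least $\sigma(r)$ from $\mathrm{span}\{x_e:e\in S\}$ for every $r$-coverable $S$. In particular $\|\bar x\|\ge\sigma(r)$.

Put $a=\bar x/\|\bar x\|$. Let $W$ be the symmetric map that multiplies $a$ by $s/\|\bar x\|\le1$ and fixes $a^\perp$, and let $z_e=Wx_e$. Then $\|z_e\|\le1$ and $\sum_ew_ez_e=sa$.

Given $S$, choose a unit vector $\xi$ that is orthogonal to $x_e$ for all $e\in S$ and has $\ip\xi{\bar x}\ge\sigma(r)$. Then $W^{-1}\xi=ca+\xi'$ with $c=\ip\xi{\bar x}/s\ge16$ and $\|\xi'\|\le1$. This vector is orthogonal to $z_e$ for all $e\in S$. Hence $c\,\Pi_Sa=-\Pi_S\xi'$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:chain}
There is an absolute constant $\kappa\ge1$ with the following property. For $r<K$, $s=\sigma(r)/16$ and integers $T,Q\ge1$, there are random smooth real functions $\phi_e$ and $F$ on a Euclidean space such that
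\begin{enumerate}
\item[(i)] $\sum_ew_e\phi_e=sF$ and $F(0)-\inf F\le2T$;
\item[(ii)] $\|\nabla^2\phi_e\|\le\kappa$ and $\|\nabla\phi_e\|\le\kappa(1+s\sqrt T)$ everywhere;
\item[(iii)] every algorithm with at most $rT$ loads and $Q$ queries to the $\phi_e$ returns, with probability at least $1/2$, a point where $\|\nabla F\|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an $R$-load algorithm with query bound $Q$, and let $r<K$ attain $\Gamma$. Then $R\ge r^2/\Gamma=r/\sigma(r)\ge r$. So $T=\lceil R/r\rceil$ satisfies $T\le2R/r$ and $sT\ge1/16$. With the functions of Lemma~\ref{lem:chain}, put
\[
f_i(u)=L_fu,\qquad g_e(\theta)=\frac{L_g'\zeta^2}{\kappa}\,\phi_e(\theta/\zeta),\qquad
\zeta^2=\frac{\Delta}{25\beta sT}.
\]
Then $J(\theta)=\beta\zeta^2sF(\theta/\zeta)/\kappa$, whose initial gap is at most $\Delta$. Each $\nabla g_e$ is $L_g'$-Lipschitz, and
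\[
\|\nabla g_e\|\le\frac15\sqrt{\frac{L_g'\Delta}{L_f}}\Big(\frac1{\sqrt{sT}}+\sqrt s\Big)\le L_g .
\]
Thus Assumption~\ref{ass} holds. With probability at least $1/2$,
\[
\|\nabla J(\hat\theta)\|^2\ge\Big(\frac{\beta\zeta s}{4\kappa}\Big)^2
=\frac{\beta\Delta s}{400\kappa^2T}\ge\frac{\beta\Delta\Gamma}{12800\kappa^2R}.
\]
Some fixed instance therefore has at least half of this value in expectation. The last sentence of the theorem follows because its condition on $R$ makes the second term in (a) at most $\beta\Delta\Gamma/R$.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
We use a chain of hidden directions with soft projections~\cite{carmon}, place the noise near the current link~\cite{arjevani}, and divide the run into rounds~\cite{woodworth}. Spreading a weak signal over all components is the idea of Peng et al.~\cite{dense}. Lemma~\ref{lem:hide} supplies such a spreading for an arbitrary graph and cache size.

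\emph{Construction.}
Write $\theta=(\theta^1,\dots,\theta^T)$ with blocks in $\mathbb R^D$, where
\[
D\ge|\cE|+512\log(2T(Q+1)).
\]
Let $O_1,\dots,O_T$ be independent uniformly random linear isometries from $\mathbb R^{|\cE|}$ into $\mathbb R^D$. Let $\chi$ be the square of a smooth nondecreasing function that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Then $|\chi'|=O(\sqrt\chi)$. With $a$ and $z_e$ from Lemma~\ref{lem:hide}, put $\chi_0=1$ and
\begin{gather*}
\psi_t=\frac{\theta^t}{\sqrt{1+\|\theta^t\|^2}},\qquad \alpha_t=\ip{O_ta}{\psi_t},\\
\chi_t=\chi(\alpha_t),\qquad q_t=\sum_{t'\ge t}\chi_{t'} .
\end{gather*}
Define
\begin{align*}
F&=\sum_{t=1}^T\Big[\sqrt{1+\|\theta^t\|^2}-\chi_{t-1}(1+\alpha_t)\Big],\\
\phi_e&=sF-\sum_{t=1}^T\chi_{t-1}\exp(-q_t)\,\ip{O_t(z_e-sa)}{\psi_t}.
\end{align*}
Part (i) follows from $\sum_ew_ez_e=sa$, $F(0)\le T$ and $F\ge-T$.

\emph{Part (ii).}
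The map $\theta^t\mapsto\psi_t$ and its first two derivatives are bounded by absolute constants. So $\nabla F$ has bounded blocks, and $\nabla^2F$ is block tridiagonal with bounded blocks. This gives $\|\nabla F\|=O(\sqrt T)$ and $\|\nabla^2F\|=O(1)$.

For the remaining sum, differentiate along a line with unit direction $(v^1,\dots,v^T)$, and put $v^0=0$. We have $|\dot\chi_t|=O(\sqrt{\chi_t}\|v^t\|)$ and $|\ddot\chi_t|=O(\|v^t\|^2)$. Hence $|\dot q_t|=O(\sqrt{q_t})$ by Cauchy--Schwarz, and $|\ddot q_t|=O(1)$. It follows that $\exp(-q_t)$ and its first two derivatives are $O(\exp(-q_t/2))$. The inner product in the $t$-th summand and its first two derivatives are $O(1)$. So the first two derivatives of that summand are
\[
O\big((\chi_{t-1}+\|v^{t-1}\|^2)\exp(-q_t/2)\big).
\]
These bounds sum to $O(1)$, because $q_{t-1}-q_t=\chi_{t-1}\le1$ implies
\[
\sum_t\chi_{t-1}\exp(-q_t/2)\le\sum_t\int_{q_t}^{q_{t-1}}\exp\Big(\frac{1-x}2\Big)dx\le4 .
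\]

\emph{The gradient is large when $\alpha_T<1/4$.}
Let $t$ be the least index with $\alpha_t<1/4$, so that $\chi_{t-1}=1$. Put $\omega=(1+\|\theta^t\|^2)^{-1/2}$. Block $t$ of $\nabla F$ is
\[
\psi_t-c\,\omega(I-\psi_t\psi_t^\top)O_ta,
\]
where $c=1+\chi'(\alpha_t)(1+\alpha_{t+1})\ge1$ if $t<T$, and $c=1$ if $t=T$. We have $\|\psi_t\|^2=1-\omega^2$, $(I-\psi_t\psi_t^\top)\psi_t=\omega^2\psi_t$ and $I-\psi_t\psi_t^\top\succeq\omega^2I$. With $x=c\,\omega^3$, the squared norm of the block is therefore at least
\[
1-\omega^2-2x\alpha_t+x^2\ge1-\omega^2+x(x-\tfrac12).
\]
If $\omega^2\le3/4$, this is at least $1/4-1/16$. Otherwise $x>5/8$ and it is at least $5/64$. In both cases $\|\nabla F\|\ge1/4$.

\emph{What a query reveals.}
Let $\phi_e^t$ be obtained from the formula for $\phi_e$ by replacing $\chi_t,\dots,\chi_T$ with zero. It agrees with $\phi_e$ on the open set
\[
U_t=\{\theta:\alpha_{t'}<1/8\text{ for all }t'\ge t\}.
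\]
Apart from the square roots, the terms of $\phi_e^t$ with index above $t$ vanish, and those with index $t$ combine to
\[
-\chi_{t-1}\big(s+\ip{O_tz_e}{\psi_t}\big).
\]
Thus $\phi_e^t$ is determined by $O_1,\dots,O_{t-1}$ and the vector $O_tz_e$.

\emph{Part (iii).}
Fix the random choices of the algorithm. Add empty loads so that it makes exactly $rT$ loads, and treat its output as a last query point. Phase $t$ consists of loads $(t-1)r+1,\dots,tr$ and the queries made on them. In the \emph{ideal run}, the queries of phase $t$ are answered with $\phi_e^t$.

Fix $t$ and $i\le Q+1$. Call $(t,i)$ \emph{bad} if the $i$-th query point of the ideal run occurs by the end of phase $t$ and has $\alpha_t\ge1/8$. Condition on $O_1,\dots,O_{t-1}$. Let $S$ be the set of edges inside the caches of phase $t$, which is $r$-coverable.

Fix a possible value $S_0$ of $S$. Knowing $O_t\Pi_{S_0}$, we can simulate the ideal run until phase $t$ ends or one of its caches contains an edge outside $S_0$. So the event $S=S_0$, and on this event all query points up to the end of phase $t$, are determined by $O_t\Pi_{S_0}$. Given $O_t\Pi_{S_0}$, the vector $\xi=O_t(a-\Pi_{S_0}a)$ is uniform on a centered sphere of radius at most one in a subspace of dimension at least $D-|\cE|$. Lemma~\ref{lem:hide} gives $\alpha_t\le1/16+\ip\xi{\psi_t}$.

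A uniform unit vector in $\mathbb R^{n}$ has inner product at least $\delta$ with a fixed vector of norm at most one with probability at most $\exp(-n\delta^2/2)$~\cite[Lemma~2.2]{ball}. Summing over the disjoint events $S=S_0$, we find that $(t,i)$ is bad with probability at most $\exp(-(D-|\cE|)/512)$.

By the choice of $D$, with probability at least $1/2$ no pair is bad. Then every query point of phase $t$ lies in $U_t$, for all $t$. By induction over the queries, the true run coincides with the ideal run. Its output has $\alpha_T<1/8$, and so $\|\nabla F\|\ge1/4$ there. \qed

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
Constants in this section may depend on $L$ and $\Lambda$. Give $h=(h_j^\ell)_{j,\ell\ge1}$ the norm $\max_{j,\ell}\|h_j^\ell\|$. By induction on the layers, the true embeddings $h(\theta)$ and their derivative $h'(\theta)$ are $O(1)$-Lipschitz. Hence so is $\nabla J$.

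At an anchor $y$, define the back-propagated vectors
\begin{align*}
\lambda_j^L&=\tfrac1N\nabla f_j(h_j^L(y)),\\
\lambda_k^{\ell-1}&=\sum_jP_{jk}\,\partial_hg_{jk}^\ell(h_k^{\ell-1}(y),y)^\top\lambda_j^\ell .
\end{align*}
By induction $\|\lambda_j^\ell\|=O(\pi_j^\ell)$. Consider the Lagrangian
\begin{multline*}
\cL(\theta,h)=\frac1N\sum_if_i(h_i^L)\\
+\sum_{\ell,j}\Big\langle\lambda_j^\ell,\ \sum_kP_{jk}g_{jk}^\ell(h_k^{\ell-1},\theta)-h_j^\ell\Big\rangle .
\end{multline*}
Then $J(\theta)=\cL(\theta,h(\theta))$ and $\partial_h\cL(y,h(y))=0$. The nonlinear terms of $\cL$ have total weight $O(1)$, so its derivative $\cL'$ is $O(1)$-Lipschitz in the dual norm.

Put $\tilde h(\theta)=h(y)+h'(y)(\theta-y)$ and $\widetilde J(\theta)=\cL(\theta,\tilde h(\theta))$. By the chain rule,
\begin{multline*}
J'(\theta)-\widetilde J'(\theta)=\partial_h\cL(\theta,h(\theta))\,[h'(\theta)-h'(y)]\\
+[\cL'(\theta,h(\theta))-\cL'(\theta,\tilde h(\theta))]\,(I,h'(y)).
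\end{multline*}
Both factors of the first term are $O(\|\theta-y\|)$. The second term is $O(\|h(\theta)-\tilde h(\theta)\|)=O(\|\theta-y\|^2)$. Moreover $\widetilde J=F_0+\sum_ew_e\varphi_e$, where
\[
\varphi_{jk}(\theta)=\frac{P_{jk}}{w_{jk}}\sum_\ell\ip{\lambda_j^\ell}{g_{jk}^\ell(\tilde h_k^{\ell-1}(\theta),\theta)}
\]
and $F_0$ needs no query once the anchor data are known. Each $\nabla\varphi_{jk}$ is $O(1)$-Lipschitz and can be evaluated while $j$ and $k$ are cached. The anchor data, including $\nabla\Phi(y)$, follow from $L$ full passes, one per layer.

So Lemma~\ref{lem:sur} holds with $\beta,\gamma=O(1)$. The proof of Theorem~\ref{thm:main}(a) applies with $L_J=O(1)$ and with the bound on the loads multiplied by $L$. This gives the upper bound.

For the lower bound, take the messages $g_e$ from the proof of Theorem~\ref{thm:main}(b), with $L_f=L_g=L_g'=1$ and the present weights. Put $f_i(h)=h$ and $g_e^\ell(h,\theta)=h+g_e(\theta)/L$. These maps and their derivatives are $2$-Lipschitz, and $J=\sum_ew_eg_e$. A query to $g_e^\ell$ is equivalent to a query to $g_e$, so the same bound follows. \qed

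\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
\emph{Part (a).}
A full pass can load $\lfloor M/2\rfloor$ edges at a time. It can also split the nodes into blocks of size at most $\lfloor M/2\rfloor$ and load every pair of blocks. This proves the bound on $K$.

Averaging $r\lfloor M/2\rfloor$ independent edges drawn from $w$ gives
\begin{equation}\label{eq:iid}
\sigma(r)^2\le3/(rM).
\end{equation}
Summing over the powers of two below $K$ yields $\bG=O(\sqrt{K/M})$.

For the other bound we use random partitions, as in~\cite{vogel,rns}. Let $q=\lceil N/M\rceil$ and add dummy nodes to reach $N'=qM\ge4$ nodes. Partition them uniformly at random into $q$ caches of size $M$. For each unordered pair of nodes, let $X_{jk}$ indicate that the two share a cache. Its mean is $p=(M-1)/(N'-1)\ge1/(2q)$.

Let $\Sigma$ be the covariance matrix of $X$, and let $V$ be the incidence matrix of nodes against pairs. An entry of $\Sigma$ depends only on how many nodes the two pairs share, so
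\[
\Sigma=a_1I+a_2V^\top V+a_3\mathbf 1\mathbf 1^\top
\]
for some scalars $a_1,a_2,a_3$. Every node has exactly $M-1$ partners, so $VX$ is constant and $\Sigma$ vanishes on the row space of $V$. That space contains $\mathbf 1$. On its orthogonal complement, of dimension at least $N'(N'-3)/2$, we therefore have $\Sigma=a_1I$. Since $\operatorname{tr}\Sigma\le pN'(N'-1)/2$, it follows that $\Sigma\preceq3pI$.

The $q$-sampler $\hat w_{jk}=w_{jk}X_{jk}/p$ is unbiased, and its squared error is at most
\[
\frac3p\sum_{\{j,k\}}(w_{jk}+w_{kj})^2\le12q\|w\|_2^2 .
\]
Averaging $\lfloor r/q\rfloor$ independent copies gives $\sigma(r)^2\le24q^2\|w\|_2^2/r$ for $r\ge q$. Use this bound for $q\le r<K$ and \eqref{eq:iid} for $r<q$. The two geometric sums give
\[
\bG=O\big(\sqrt{q/M}+q\|w\|_2\sqrt K\big).
\]
Since $q=O(1/\tC)$ and $K=O(\tC^{-2})$, part (a) follows.

\emph{Part (b).}
The degree bounds give $1/(2Nd)\le w_e\le2/(Nd)$, $\mu_j\ge1/(4N)$ and $Nd/2\le|\cE|\le2Nd$. Part (a) then yields
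\[
M\bG=O\Big(\sqrt N\min\Big\{\sqrt d,\ 1+\frac1{\tC\sqrt d}\Big\}\Big),
\]
which implies the upper bound for every $M<N$.

For $r=\lfloor N/(2M)\rfloor\ge N/(4M)$, Lemma~\ref{lem:groups} with singleton groups gives $\sigma(r)^2\ge1/(32N)$. Hence $M\Gamma=\Omega(\sqrt N)$.

Finally, let $x=|\cE|/(2AM(1+\tC d))$. If $x<1$, then $\sqrt d/(A(1+\tC d))=O(1)$ and the previous bound suffices. If $x\ge1$, any $r=\lfloor x\rfloor\ge x/2$ caches miss at least half of the edges. Orthonormal vectors $x_e$ then give $\sigma(r)^2\ge1/(16Nd)$, and so
\[
M\Gamma=\Omega\Big(\frac{\sqrt{Nd}}{A(1+\tC d)}\Big).
\]
Together the two bounds prove the claim. \qed

\end{document}
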